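# Learning via Costs to Move in Stackelberg Differential Games: Subgame Perfection and Chattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caruso, Ceparano and Morgan construct subgame perfect Nash equilibria (SPNEs) of finite-dimensional Stackelberg games by a learning procedure with quadratic costs to move, and they propose to extend it to differential games. We study this extension for open-loop games with time-invariant linear dynamics, bounded controls and a convex control problem for the follower. Its validity turns on whether the follower's proximal point iterates converge in the $L^2$ norm.

We prove that they do, and that the procedure yields an SPNE, whenever the follower's running cost is affine in the state. The same holds for costs with uniform quadratic curvature in a linear output of the state, under a rank condition and a condition on flat directions. Both conditions are automatic for scalar controls. Optimal controls may be non-unique or singular.

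We also prove that the extension is false in general. For every schedule of costs there is a game with dynamics $\dot z=y$ in the plane, and a smooth strictly convex state cost, in which the learned controls chatter forever and no limit point of the leader's actions is an equilibrium action. This also occurs with a linear-quadratic follower who tracks a Lipschitz reference.

**Keywords:** Stackelberg differential game; subgame perfect Nash equilibrium; cost to move; proximal point method; strong convergence; singular control.

## 1 Introduction

We consider a differential game $\Gamma$ on $[0,T]$ played in two stages. The *leader* announces a control path $x\in X$, and the *follower* answers with a control path $y\in Y$. The state solves
$$\dot z=Az+By+Dx,\qquad z(0)=z_0\in\mathbb R^d, \tag{1}$$
with constant matrices. The leader maximizes a payoff $L(x,y)$ and the follower maximizes
$$F(x,y)=-\int_0^T\ell\big(t,x(t),z(t),y(t)\big)\,dt-g(z(T)). \tag{2}$$
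A strategy of the follower is a map $\varphi\colon X\to Y$. Thus information is open-loop, and the subgames are those opened by the leader's announcements.

For finite-dimensional action sets, Caruso, Ceparano and Morgan [8] select an SPNE by letting the players revise their strategies repeatedly, at a quadratic *cost to move*. The method does not need a unique best reply. They observe that the theory of Stackelberg differential games largely assumes such uniqueness, and they propose to remove it by the same method. Their later papers [9, 10] treat other constructions and the stability of SPNEs. We know of no solution to the problem for differential games.

The difficulty is that the follower's revisions form a proximal point sequence in $L^2$. Such sequences converge weakly [17, 6], but need not converge in norm [12]. Weak convergence does not detect fast oscillations of the control, whereas the leader's payoff does as soon as it contains a term like $-\|y\|^2$. Our results are the following.

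(i) For a class of games that we call *regular*, the follower's iterates converge in norm from every initial control (Theorem 3.1), and the procedure yields an SPNE (Theorem 3.2). The class includes all games of Definition 2.1 with running cost affine in the state. It also includes those with a scalar control and state cost $|Cz|^2$, whatever the order of their singular arcs.

(ii) Convexity and smoothness alone are not enough. However fast the costs to move vanish, there are games with a unique SPNE that the procedure misses (Theorem 4.1). The examples show that neither the curvature condition nor the rank condition in the definition of regularity can be dropped.

The classical criteria for norm convergence of proximal sequences and gradient flows require strong convexity, compact sublevel sets, an even objective, or a solution set with interior [17, 6, 7]. Control problems that are linear in a constrained control typically have none of these properties. The norm convergence results that we know for related methods in optimal control use strong convexity, as in [13], or a bang-bang solution, as in [16]. A relative of our affine case is the theorem of Bauschke and Borwein [4] on alternating projections between a hyperplane and a lattice cone.

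Our proof of (i) combines three known ideas: Visintin's extreme point argument [19, 2], Bruck's use of reflected test points [7], and Goh's integration of the control [11]. The new ingredient is a separation of oscillations according to their frequency.

For (ii), we use the mechanism of the abstract examples of Baillon [1], Güler [12] and Hundal [14] (see also [5]), namely a rotation with negligible loss of norm. The new point is to produce this rotation with bounded controls and a cost that sees only the current value of a finite-dimensional state.

Section 2 describes the games and the procedure. Section 3 proves the positive results and Section 4 the negative ones. Section 5 compares the procedure with Tikhonov regularization, and Section 6 concludes. The linear-quadratic example is worked out in the Appendix.

## 2 Learning procedure and interpretation

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for $L^2$ norms and $\rightharpoonup$ for weak convergence in $L^2$. We put $(\mathcal Iv)(t)=\int_0^tv$ and $M(x)=\operatorname{Arg\,max}_{Y}F(x,\cdot)$. A profile $(\bar x,\bar\varphi)$ is an SPNE when

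(SG1) $\bar\varphi(x)\in M(x)$ for every $x\in X$;

(SG2) $\bar x$ maximizes $x\mapsto L(x,\bar\varphi(x))$ over $X$.

**Definition 2.1** A game given by (1)–(2) belongs to the family $\mathcal D$ if:

($\mathcal A1$) $X$ is a nonempty weakly compact subset of $L^2$, whose elements take values in a compact Euclidean set $U_L$;

($\mathcal A2$) $Y$ is the set of all measurable controls with values in a nonempty compact convex set $U\subset\mathbb R^m$;

($\mathcal L1$) $L$ is sequentially weakly upper semicontinuous on $X\times Y$;

($\mathcal L2$) $L(x,\cdot)$ is lower semicontinuous for the norm, for every $x\in X$;

($\mathcal F1$) $\ell(t,\xi,z,u)$ is continuous on $[0,T]\times U_L\times\mathbb R^d\times U$ and convex in $(z,u)$, and $g\colon\mathbb R^d\to\mathbb R$ is convex;

($\mathcal F2$) either $X$ is compact in norm, or $\ell$ does not depend on $\xi$.

**Remark 2.1 (on the leader's payoff)** Every concave and norm-continuous $L$ satisfies ($\mathcal L1$)–($\mathcal L2$). A literal transfer of [8] to the weak topology would require $L(x,\cdot)$ to be weakly continuous, which already excludes $-\|y\|^2$.

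Fix positive numbers $\beta_n,\gamma_n$ $(n\ge0)$ with
$$\beta_n\to+\infty,\qquad \sigma_n:=\sum_{k<n}\gamma_k\to+\infty .$$
This covers the schedules of [8], where $\gamma_n\to+\infty$, and also constant costs for the follower.

**Procedure $(\mathcal{CM})$** Choose $(\bar x_0,\bar y_0)\in X\times Y$ and put $\varphi_0\equiv\bar y_0$. For $n\ge0$ let
$$\{\varphi_{n+1}(x)\}=\operatorname*{Arg\,max}_{y\in Y}\Big[F(x,y)-\frac{\|y-\varphi_n(x)\|^2}{2\gamma_n}\Big],\qquad x\in X,$$
$$\bar x_{n+1}\in\operatorname*{Arg\,max}_{x\in X}\Big[L(x,\varphi_{n+1}(x))-\frac{\|x-\bar x_n\|^2}{2\beta_n}\Big].$$

**Proposition 2.1.** *For $\Gamma\in\mathcal D$, Procedure $(\mathcal{CM})$ is well defined.*

*Proof.* The function $F(x,\cdot)$ is concave and norm-continuous on the weakly compact set $Y$. Hence the follower's step has exactly one solution.

Let $x_k\rightharpoonup x$. The corresponding states converge uniformly in $t$ and $y$, so ($\mathcal F1$)–($\mathcal F2$) give
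$$\sup_{y\in Y}|F(x_k,y)-F(x,y)|\to0. \tag{3}$$
If $\varphi_n(x_k)\to\varphi_n(x)$ in norm, then the follower's objectives at the next step converge uniformly on $Y$. They are strongly concave with a common modulus, so their maximizers converge in norm. By induction, each $\varphi_n$ is weak-to-norm continuous. The leader's objective is then weakly upper semicontinuous and attains its maximum on $X$. □

For a fixed $x$ we use the notation
$$y_n=\varphi_n(x),\qquad f(y)=\max_YF(x,\cdot)-F(x,y)\ge0 .$$
Strong concavity of the follower's step gives
$$\|y_{n+1}-p\|^2+2\gamma_nf(y_{n+1})\le\|y_n-p\|^2+2\gamma_nf(p),\qquad p\in Y. \tag{4}$$
Summing, we obtain for $k\le n$
$$\|y_n-p\|^2+2\sum_{i=k}^{n-1}\gamma_if(y_{i+1})\le\|y_k-p\|^2+2\sigma_nf(p). \tag{5}$$
Parts (i) and (ii) of the next lemma are standard; compare [6, 12].

**Lemma 2.1** (on proximal sequences). *Let $\Gamma\in\mathcal D$ and $x\in X$.*

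*(i) The sequence $y_n$ converges weakly to some $y^*\in M(x)$. The distance $\|y_n-y^*\|$ is nonincreasing, and $2\sigma_nf(y_n)\le\|y_0-y^*\|^2$.*

*(ii) $\sigma_nf(y_n)\to0$.*

*(iii) If $w_n\rightharpoonup0$, $y^*\pm w_n\in Y$ and $\sigma_nf(y^*\pm w_n)\to0$, then $\langle y_n-y^*,w_n\rangle\to0$.*

*Proof.* Taking $p=y_n$ in (4) shows that $f(y_n)$ is nonincreasing. For $p\in M(x)$, (5) shows that $\|y_n-p\|$ is nonincreasing and that $2\sum_i\gamma_if(y_{i+1})\le\|y_0-p\|^2$. Hence $2\sigma_nf(y_n)\le\|y_0-p\|^2$. All weak cluster points therefore lie in $M(x)$, and Opial's lemma gives (i).

For (ii), use $\sigma_nf(y_n)\le\sigma_kf(y_n)+\sum_{i\ge k}\gamma_if(y_{i+1})$, and let first $n$ and then $k$ tend to infinity.

For (iii), put $v_n=y_n-y^*$ and apply (5) to $p=y^*\pm w_n$:
$$\mp2\langle v_n,w_n\rangle\le\|v_k\|^2-\|v_n\|^2\mp2\langle v_k,w_n\rangle+2\sigma_nf(y^*\pm w_n).$$
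Thus $\limsup_n2|\langle v_n,w_n\rangle|\le\|v_k\|^2-\lim_n\|v_n\|^2$. The right side tends to $0$ as $k\to\infty$. □

Let $\varphi(x)$ be the weak limit of $\varphi_n(x)$. The sequence $(\bar x_n,\varphi_n(\bar x_n))$ has weak cluster points. Following [8], we associate with each such point $(\bar x,\bar y)$ the *limit profile* $(\bar x,\bar\varphi)$, where
$$\bar\varphi(\bar x)=\bar y,\qquad\bar\varphi(x)=\varphi(x)\quad\text{for }x\ne\bar x .$$

**Proposition 2.2.** *Let $\Gamma\in\mathcal D$. If $\varphi_n(x)\to\varphi(x)$ in norm for every $x\in X$, then every limit profile is an SPNE.*

*Proof.* We adapt [8, Theorem 3.1]. By Lemma 2.1(i) and the definition of $\bar x_n$, for all $(x,y)\in X\times Y$,
$$F(\bar x_n,\varphi_n(\bar x_n))\ge F(\bar x_n,y)-\frac{(\operatorname{diam}Y)^2}{2\sigma_n},$$
$$L(\bar x_n,\varphi_n(\bar x_n))\ge L(x,\varphi_n(x))-\frac{(\operatorname{diam}X)^2}{2\beta_{n-1}}. \tag{6}$$
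Pass to the limit along the subsequence defining $(\bar x,\bar y)$. By (3) and the weak upper semicontinuity of $F(\bar x,\cdot)$, the first inequality gives $\bar y\in M(\bar x)$. With Lemma 2.1(i), this proves (SG1). By ($\mathcal L1$)–($\mathcal L2$), inequality (6) gives $L(\bar x,\bar y)\ge L(x,\varphi(x))$, which proves (SG2). □

Conversely, a failure of norm convergence misleads some leader.

**Proposition 2.3.** *Suppose that the follower's problem satisfies ($\mathcal A2$) and ($\mathcal F1$), does not involve $x$, and has $\rho:=\lim_n\|y_n-y^*\|>0$. Let $X$ be the set of controls with values in $[0,1]$, and let*
$$L(x,y)=\int_0^T\Big[\frac{\rho^2}{4T}\,x(t)-\frac{|y(t)-y^*(t)|^2}{2-x(t)}\Big]dt .$$
*Then $\Gamma\in\mathcal D$, and the leader's only best reply to the constant strategy $y^*$ is $x\equiv1$. This control is not a weak cluster point of $(\bar x_n)$. In particular, no limit profile is an SPNE.*

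*Proof.* The payoff $L$ is concave and norm-continuous, and the claim about the best reply is clear. Every limit profile has $\bar\varphi\equiv y^*$.

Suppose that $\bar x_n\rightharpoonup1$ along a subsequence. Since $0\le\bar x_n\le1$, the convergence is in norm. Along that subsequence,
$$L(\bar x_n,y_n)-L(0,y_n)\to\frac{\rho^2}4-\rho^2+\frac{\rho^2}2<0,$$
which contradicts (6). □

**Interpretation.** If convergence is only weak, the follower learns the optimal trajectory but implements it by switching faster and faster. His own loss from this tends to zero. The leader's loss does not, so the leader keeps guarding against a behavior that is absent from the limit strategy.

## 3 SPNE existence result

For a continuous convex function $\phi$ on $U$ and a point $u\in U$, put
$$\Xi(\phi,u)=\{e\in\mathbb R^m:\ u\pm e\in U,\ \ \phi(u+e)+\phi(u-e)=2\phi(u)\}.$$
This set is compact, convex and symmetric. It is therefore a neighborhood of $0$ in its linear span, which we call the *flat space* of $\phi$ at $u$.

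Given a matrix $C$ with $d$ columns, let
$$N_0=\mathbb R^m,\qquad N_j=\bigcap_{0\le i<j}\ker CA^iB\quad(1\le j\le d).$$
Let $P_j$ be the orthogonal projection onto $N_{j-1}\cap N_j^\perp$, and put
$$K=\sum_{j=1}^dCA^{j-1}BP_j .$$
Controls in the range of $P_j$ first appear in the $j$-th derivative of $Cz$. By the Cayley–Hamilton theorem, controls in $N_d$ do not affect $Cz$.

**Definition 3.1** A game $\Gamma\in\mathcal D$ is *regular* if there are a matrix $C$, constants $\lambda,\Lambda>0$ and a convex set $Z$ containing all trajectories such that:

($\mathcal R1$) $\ell-\lambda|Cz|^2$ is convex in $(z,u)\in Z\times U$, and $\Lambda|Cz|^2-\ell$ is convex in $z\in Z$;

($\mathcal R2$) $\ker K=N_d$;

($\mathcal R3$) either $C=0$, or the functions $\ell(t,\xi,z,\cdot)$ have altogether at most countably many flat spaces.

Condition ($\mathcal R2$) is a rank condition of generalized Legendre–Clebsch type.

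**Remark 3.1 (on the scope of regularity)** The following games of $\mathcal D$ are regular, for any terminal cost $g$.

(a) *The running cost is affine in the state.* Take $C=0$. There is no further restriction on $A$, $B$, $U$ or the dependence on $u$.

(b) *The follower's control is scalar and ($\mathcal R1$) holds.* There are only two possible flat spaces. Moreover, $K$ is the first nonzero vector $CA^{j-1}B$, if there is one. An example is $\ell=e^{-rt}|Cz-a(t)|^2+\ell_2(t,\xi,u)$, with arbitrary $A,B,C$.

(c) *The set $U$ is a polytope and $\ell=\ell_1(t,\xi,z)+\ell_2(t,\xi,u)$, where $\ell_1$ has a continuous positive definite Hessian in $z$, and $\ell_2$ is affine or quadratic in $u$ with a Hessian of fixed kernel.* Take $C=I$, so that $N_1=N_d=\ker B$. The flat spaces are the intersections of the fixed kernel with the direction spaces of the faces of $U$.

**Theorem 3.1.** *Let $\Gamma$ be regular. For every initial control $\bar y_0$ and every $x\in X$, the sequence $\varphi_n(x)$ converges in the $L^2$ norm to an element of $M(x)$.*

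The idea is to compare the cost of an oscillation with $1/\sigma_n$. Slow oscillations are too expensive to survive, by Lemma 2.1(ii). Fast ones are so cheap, with either sign, that the procedure has had no reason to create them, by Lemma 2.1(iii). Regularity makes these two ranges of frequencies overlap.

*Proof.* Fix $x$ and omit it from the notation. Let $z^*$ be the state generated by $y^*$, and put $v_n=y_n-y^*$. Then $v_n\rightharpoonup0$ and $(v_n)$ is bounded in $L^\infty$. For a perturbation $w$, let
$$\zeta_w(t)=\int_0^te^{A(t-s)}Bw(s)\,ds .$$
The letter $c$ denotes constants independent of $n$.

Put $\phi_t=\ell(t,z^*(t),\cdot)$, $\Xi(t)=\Xi(\phi_t,y^*(t))$ and $E(t)=\operatorname{span}\Xi(t)$. These set-valued maps, and the projections onto $E(t)\cap N_j$, are Lebesgue measurable by the usual rules [18, Chapter 14]. As $\delta\downarrow0$, the measurable sets
$$S_\delta=\{t:\ e\in\Xi(t)\text{ for all }e\in E(t)\text{ with }|e|\le\delta\}$$
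increase to $[0,T]$, up to a null set.

*Step 1: $\operatorname{dist}(v_n(\cdot),E(\cdot))\to0$ in $L^2$.*

Every subsequence of $(y_n)$ has a further subsequence that generates a Young measure [3]. This is a measurable family of probabilities $\mu_t$ on $U$ such that
$$\int_0^T\Phi(t,y_n(t))\,dt\to\int_0^T\!\!\int_U\Phi(t,u)\,d\mu_t(u)\,dt$$
for every bounded $\Phi$ that is measurable in $t$ and continuous in $u$. The barycenter of $\mu_t$ is $y^*(t)$.

The states converge uniformly and $f(y_n)\to0$. Hence $\iint\phi_t\,d\mu_t\,dt=\int\phi_t(y^*(t))\,dt$, so Jensen's inequality is an equality for almost every $t$.

Fix such a $t$. The image of $\mu_t$ on the graph of $\phi_t$ has barycenter $(y^*(t),\phi_t(y^*(t)))$. A barycenter lies in the relative interior of the convex hull of the support, and here that hull is contained in the epigraph of $\phi_t$. So for $u\in\operatorname{supp}\mu_t$ and small $\eta>0$, both points
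$$\big(y^*(t),\phi_t(y^*(t))\big)\pm\eta\big(u-y^*(t),\ \phi_t(u)-\phi_t(y^*(t))\big)$$
belong to the epigraph. It follows that $\eta(u-y^*(t))\in\Xi(t)$. Now take $\Phi(t,u)=\operatorname{dist}(u-y^*(t),E(t))^2$.

*Step 2: if $w(t)\in\Xi(t)$ almost everywhere and $\zeta_w(T)=0$, then*
$$f(y^*+w)+f(y^*-w)\le4\Lambda\|C\zeta_w\|^2. \tag{7}$$

Fix $t$ and consider the convex function
$$(\zeta,s)\mapsto\ell\big(t,z^*(t)+\zeta,\ y^*(t)+sw(t)\big)$$
on $\mathbb R^d\times[-1,1]$. Subtract an affine minorant that is exact at $(0,0)$, and call the result $\psi$. Then $\psi\ge0$, and $\psi(0,\pm1)=0$ because $w(t)\in\Xi(t)$. For $\zeta=\zeta_w(t)$ and $s=\pm1$, the second half of ($\mathcal R1$) gives
$$\psi(\zeta,s)+\psi(-\zeta,s)\le2\Lambda|C\zeta|^2 .$$
Therefore $\psi(\zeta,1)+\psi(-\zeta,-1)\le4\Lambda|C\zeta|^2$. The left side is the symmetric second difference of $\ell$ in the direction $(\zeta_w(t),w(t))$. Since the terminal state is unchanged, integration gives (7).

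*Step 3: for $1\le j\le d$,*
$$\sqrt{\sigma_n}\,\|\mathcal I^jP_jv_n\|\to0. \tag{8}$$

The first half of ($\mathcal R1$) gives
$$0\le f(y^*+v_n/2)\le\tfrac12f(y_n)-\tfrac\lambda4\|C\zeta_{v_n}\|^2 .$$
So $\sigma_n\|C\zeta_{v_n}\|^2\to0$ by Lemma 2.1(ii).

Put $\omega_n=\sum_j\mathcal I^jP_jv_n$, which takes values in $N_d^\perp$. We have $CA^iBP_j=0$ for $i\le j-2$. Integrating the contribution of $P_jv_n$ by parts $j$ times, we obtain
$$C\zeta_{v_n}(t)=K\omega_n(t)+\int_0^t\sum_{j=1}^dCA^je^{A(t-s)}BP_j\,\omega_n(s)\,ds .$$
By ($\mathcal R2$), $|\omega_n(t)|\le c|C\zeta_{v_n}(t)|+c\int_0^t|\omega_n|$. Gronwall's lemma gives $\|\omega_n\|\le c\|C\zeta_{v_n}\|$. Since $P_j\omega_n=\mathcal I^jP_jv_n$, (8) follows.

*Step 4: $\operatorname{dist}(v_n(\cdot),E(\cdot)\cap N_d)\to0$ in $L^2$.*

If $C=0$, this is Step 1. Otherwise, by ($\mathcal R3$), almost all of $[0,T]$ is covered by countably many sets
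$$S=\{t\in S_\delta:\ E(t)=E\},$$
where $E$ is a fixed subspace. Since $(v_n)$ is uniformly bounded, it suffices to treat one such set.

Put $E_j=E\cap N_j$. We prove by induction that $1_S\operatorname{dist}(v_n,E_j)\to0$ in $L^2$. The case $j=0$ is Step 1. Assume the claim for $j-1$, and let $a_n$ be the pointwise projection of $1_Sv_n$ onto $E_{j-1}$. Then $\|1_Sv_n-a_n\|\to0$.

*Choice of scale.* Let $\eta_n=\sqrt{\sigma_n}\|\mathcal I^jP_jv_n\|+1/n$, which tends to $0$ by (8). Divide $[0,T]$ into equal cells whose length $h_n$ satisfies $h_n^j\sim\sqrt{\eta_n/\sigma_n}$. Then
$$h_n\to0,\qquad\sigma_nh_n^{2j}\to0,\qquad h_n^{-j}\|\mathcal I^jP_jv_n\|\to0. \tag{9}$$

Let $\mathcal V$ be the space of real solutions of $Q(d/dt)b=0$, where $Q(s)=s\det(sI+A)$. It contains the constants and the entries of $e^{-At}$. There is $c_1\ge1$ such that, on every interval $\Delta$ of length $h\le T$,
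$$h^i\sup_\Delta|b^{(i)}|\le c_1h^{-1/2}\|b\|_{L^2(\Delta)},\qquad b\in\mathcal V,\ 0\le i\le d. \tag{10}$$
Indeed, after rescaling $\Delta$ to $[0,1]$, the differential equation is monic and its coefficients depend continuously on $h\in[0,T]$. Then (10) follows from the compactness of $[0,T]$ and of the unit sphere of initial data.

Call a cell $\Delta$ *good* if $|\Delta\setminus S|\le h_n/(2c_1^2)$, and let $G_n$ be the union of the good cells. The cell averages of $1_S$ converge to $1_S$ in $L^1$, so the symmetric difference of $G_n$ and $S$ has measure tending to $0$. On a good cell, (10) implies
$$\|b\|^2_{L^2(\Delta)}\le2\|b\|^2_{L^2(\Delta\cap S)},\qquad b\in\mathcal V.$$

On each good cell, let $b_n$ be the best approximation of $a_n$ in $L^2(\Delta\cap S)$ among the $E_{j-1}$-valued functions with components in $\mathcal V$. On the other cells put $b_n=0$. Inside every cell we then have
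$$|b_n^{(i)}|\le c\,h_n^{-i},\qquad0\le i\le d. \tag{11}$$

*Fast oscillations.* Put $w_n=1_{S\cap G_n}(a_n-b_n)$. These functions are uniformly bounded and take values in $E_{j-1}$. By orthogonality, on every cell,
$$\int_\Delta w_n=0,\qquad\int_\Delta e^{-At}Bw_n(t)\,dt=0 .$$
The first identity gives $w_n\rightharpoonup0$. The second shows that $\zeta_{w_n}$ vanishes at all cell endpoints, including $T$.

For $u\in N_{j-1}$ and $0\le s\le T$ we have $|Ce^{As}Bu|\le cs^{j-1}|u|$. Hence $|C\zeta_{w_n}|\le ch_n^j$ everywhere. For a fixed small $\eta>0$, $\eta w_n(t)\in\Xi(t)$ almost everywhere, so (7) and (9) give $\sigma_nf(y^*\pm\eta w_n)\to0$. Lemma 2.1(iii) now yields
$$\|w_n\|^2=\langle a_n,w_n\rangle=\langle v_n,w_n\rangle\to0 .$$
Consequently $\|1_Sv_n-b_n\|\to0$, and
$$\|1_SP_jv_n\|^2=\langle P_jv_n,b_n\rangle+o(1). \tag{12}$$

*Slow oscillations.* Given $\theta>0$, choose a smooth function $\chi$ with compact support in $(0,1)$ and $\|1-\chi\|_{L^2(0,1)}\le\theta$. Let $\tilde b_n$ be $b_n$ multiplied on each cell by the rescaled copy of $\chi$. By (11),
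$$\|b_n-\tilde b_n\|\le c\theta,\qquad\|\tilde b_n^{(j)}\|\le c_\theta h_n^{-j},$$
with $c$ independent of $\theta$. Integrating by parts $j$ times gives
$$|\langle P_jv_n,b_n\rangle|\le c\theta+c_\theta h_n^{-j}\|\mathcal I^jP_jv_n\| .$$
Since $\theta$ is arbitrary, (9) and (12) imply $1_SP_jv_n\to0$, and hence $P_ja_n\to0$. The kernel of $P_j$ on $E_{j-1}$ is $E_j$. This completes the induction.

*Step 5: conclusion.*

Let $\Pi(t)$ be the projection onto $E(t)\cap N_d$. Fix $\delta>0$ and now put $a_n=1_{S_\delta}\Pi v_n$, so that $a_n\rightharpoonup0$. Consider the finite-dimensional space of bounded functions
$$W=\big\{t\mapsto1_{S_\delta}(t)\,\Pi(t)B^\top e^{A^\top(T-t)}p\ :\ p\in\mathbb R^d\big\}.$$
The $L^2$ projection $P_Wa_n$ tends to $0$ in $L^\infty$.

Put $w_n=a_n-P_Wa_n$. This sequence is weakly null and uniformly bounded. It vanishes outside $S_\delta$ and takes values in $E(t)\cap N_d$, so $C\zeta_{w_n}=0$. Orthogonality to $W$ gives $\zeta_{w_n}(T)=0$.

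By (7), $f(y^*\pm\eta w_n)=0$ for a fixed small $\eta>0$. Lemma 2.1(iii) gives
$$\|a_n\|^2=\langle v_n,w_n\rangle+o(1)\to0 .$$
Letting $\delta\downarrow0$ and using Step 4, we conclude that $\|v_n\|\to0$. □

Propositions 2.1 and 2.2 and Theorem 3.1 together give the equilibrium result.

**Theorem 3.2.** *Let $\Gamma$ be regular. From every initial point, Procedure $(\mathcal{CM})$ has at least one limit profile, and every limit profile is an SPNE of $\Gamma$.*

**Remark 3.2 (on gradient projection)** The proof of Theorem 3.1 uses the procedure only through (4). That inequality also holds for the gradient projection method when $\nabla f$ is Lipschitz with constant at most $1/\gamma_n$. So this method also converges in norm on regular problems, provided that $\sum_n\gamma_n=+\infty$.

## 4 Games in which the procedure fails

In this section $T=1$ and all states start at the origin. Let $Y_0$ be the set of controls with values in $[-1,1]^2$, and put $\varepsilon=1/64$.

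**Theorem 4.1.** *Let $(\gamma_n)$ be any positive sequence with $\sum_n\gamma_n=+\infty$. There is a follower's problem of each of the following two kinds that has a unique optimal control $y^*$ and satisfies*
$$\|y_n-y^*\|\ge\tfrac12\quad\text{for all }n$$
*from a constant initial control.*

*(a) Minimize $\int_0^1\ell(t,z(t))\,dt$ subject to $\dot z=y$, $y\in Y_0$. Here $\ell$ is $C^\infty$ and convex in $z$, and its Hessian in $z$ is positive definite for $z\ne0$.*

*(b) Minimize $\int_0^1|\hat z(t)-R(t)|^2dt$ over the controls $(y,\hat y)$, subject to*
$$\dot z=y,\qquad\dot{\hat z}=\kappa z-\hat y,\qquad y\in Y_0,\quad|\hat y(t)|\le1 .$$
*Here $\kappa>0$ is a constant and $R\colon[0,1]\to\mathbb R^2$ is Lipschitz.*

*In both cases, adding the leader of Proposition 2.3 gives a game in $\mathcal D$ with a unique SPNE. No weak cluster point of $(\bar x_n)$ is the leader's equilibrium action.*

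The construction rests on a path in the unit sphere of $L^2$ along which the frequency of the control keeps doubling.

**Lemma 4.1** (on frequency doubling). *There are controls $p^j\in Y_0$, numbers $h_j>0$ and $0<q_j\le1/2$, and finite sets $\Sigma_j\subset(0,1]\times\mathbb R^2$, for $j\ge0$, with the following properties.*

*(i) $p^0\equiv(1,0)$ and $\|p^j\|=1$. The sequence $q_j$ is nonincreasing and tends to $0$. Moreover, $\sum_jh_j^2\le\varepsilon$ and $\sum_jh_jq_j=\pi$.*

*(ii) $|\mathcal Ip^j|\le3q_j$ and $|\mathcal Ip^{j+1}-\mathcal Ip^j|\le2h_jq_j$ on $[0,1]$.*

*(iii) If $(s,\nu)\in\Sigma_j$, then $0<|\nu|\le2$ and $\nu\cdot\mathcal Ip^i(s)\ge0$ for all $i\ge j$.*

*(iv) If $y\in Y_0$ satisfies*
$$\nu\cdot\mathcal Iy(s)\ge-\varepsilon q_j^2\quad\text{for all }(s,\nu)\in\Sigma_j, \tag{$*_j$}$$
*then $\|y-p^{j+1}\|^2\le\|y-p^j\|^2+2\varepsilon h_jq_j+h_j^2$.*

*(v) Only $y=0$ satisfies $(*_j)$ for every $j$.*

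*Proof.* For $k\ge0$ let $q=2^{-k-1}$. For $\theta\in[0,\pi]$, let $p_k(\theta)$ be the restriction to $[0,1]$ of a $4q$-periodic step function. Its values on the first four intervals of length $q$ are $(-1)^k$ times
$$\Big(\cos\theta,\tfrac{\sin\theta}{\sqrt2}\Big),\quad\Big(1,-\tfrac{\sin\theta}{\sqrt2}\Big),\quad\Big(-1,\tfrac{\sin\theta}{\sqrt2}\Big),\quad\Big(-\cos\theta,-\tfrac{\sin\theta}{\sqrt2}\Big).$$
For $k=0$ only the first two values occur. With primes denoting derivatives in $\theta$, we have
$$p_k(\pi)=p_{k+1}(0),\qquad\|p_k(\theta)\|=1,\qquad|p_k'(\theta)|\le1,\qquad\|p_k''(\theta)\|=1/\sqrt2 .$$

Summation by parts gives, for every control $y$,
$$\langle y,p_k'(\theta)\rangle=\sum_{i=1}^{1/q}\nu_i(\theta)\cdot\mathcal Iy(iq). \tag{13}$$
Here $\nu_i(\theta)$ is the left limit minus the right limit of $p_k'(\theta)$ at $t=iq$, the right limit at $t=1$ being taken as $0$. In particular $|\nu_i|\le2$. Up to the common factor $(-1)^k$, direct computation gives:

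| $i$ | $\mathcal Ip_k(\theta)(iq)$ | $\nu_i(\theta)$ |
|---|---|---|
| odd | $q\,(\cos\theta,\ \sin\theta/\sqrt2)$ | $(-\sin\theta,\ \sqrt2\cos\theta)$ |
| $2\bmod4$ | $q\,(1+\cos\theta,\ 0)$ | $(0,\ -\sqrt2\cos\theta)$ |
| $0\bmod4$ | $(0,0)$ | $(2\sin\theta,\ -\sqrt2\cos\theta)$ |

At the endpoint $iq=1$, the vector $\nu_i$ is half of the one shown.

We claim that every term of (13) is nonnegative when $y$ is a later point of the path.

- Let $y=p_k(\vartheta)$ with $\vartheta\ge\theta$. The odd terms equal $q\sin(\vartheta-\theta)\ge0$, and the even terms vanish.
- Let $y=p_{k+1}(\vartheta)$. The state vanishes at even multiples of $q$ and equals $(-1)^{k+1}\frac q2(1+\cos\vartheta,0)$ at odd multiples. The odd terms are therefore $\frac q2\sin\theta\,(1+\cos\vartheta)\ge0$.
- Let $y=p_l(\vartheta)$ with $l\ge k+2$. The state vanishes at every multiple of $q$.

Divide the $k$-th arc into $2^{k+11}$ equal steps in $\theta$. List the left endpoints of all steps, in order, as $p^0,p^1,\dots$. If $p^j=p_k(\theta)$, put $h_j=\pi2^{-k-11}$ and $q_j=2^{-k-1}$. Let $\Sigma_j$ consist of the pairs $(iq_j,\nu_i(\theta))$ with $\nu_i(\theta)\ne0$.

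Property (i) follows, since $\sum_jh_j^2=\pi^2/1024$. Property (iii) is the claim just proved. For (ii), note that every $t$ is within $2q$ of a multiple of $4q$ in $[0,1]$. At these points both $\mathcal Ip_k(\theta)$ and $\mathcal Ip_k'(\theta)$ vanish.

Under $(*_j)$, identity (13) gives $\langle y,p_k'(\theta)\rangle\ge-\varepsilon q_j$. Since $\|y\|\le\sqrt2$, Taylor's formula yields
$$\|y-p^{j+1}\|^2-\|y-p^j\|^2=-2\langle y,p^{j+1}-p^j\rangle\le2\varepsilon h_jq_j+h_j^2 .$$
This is (iv).

Finally, a dyadic point $s\in(0,1)$ falls in the last row of the table for all large $k$. Use $\theta=0$ and $\theta=\pi/2$ with both parities of $k$, and let $k\to\infty$. The conditions $(*_j)$ then force $\mathcal Iy(s)=0$, which proves (v). □

*Proof of Theorem 4.1.* We prove (a) here and (b) in the Appendix.

Let $\psi$ be a $C^\infty$ convex function that vanishes on $(-\infty,0]$ and has $\psi'>0$ on $(0,\infty)$. For $(s,\nu)\in\Sigma_j$, choose a smooth $\chi_{j,s}\ge0$ that is positive at $s$ and supported within distance $\varepsilon q_j^2/6$ of $s$. Put
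$$\ell_j(t,z)=\psi\big(|z|^2-9q_j^2\big)+\sum_{(s,\nu)\in\Sigma_j}\chi_{j,s}(t)\,\psi\big(-\nu\cdot z-\tfrac12\varepsilon q_j^2\big),$$
$$f_j(y)=\int_0^1\ell_j(t,\mathcal Iy(t))\,dt .$$
For $y\in Y_0$, the functions $\nu\cdot\mathcal Iy$ are $3$-Lipschitz. Lemma 4.1(ii)–(iii) therefore gives
$$f_j(0)=0,\qquad f_j(p^i)=0\quad\text{for }i\ge j. \tag{14}$$

The function $f_j$ is weakly continuous. It is positive on the weakly compact set of those $y\in Y_0$ for which $\nu\cdot\mathcal Iy(s)\le-\varepsilon q_j^2$ for some $(s,\nu)\in\Sigma_j$. Hence there is $\delta_j>0$ such that $f_j(y)\le\delta_j$ implies $(*_j)$.

Put $n_{-1}=0$. Choose successively $c_j>0$ and $n_j>n_{j-1}$ so that
$$c_j\|\ell_j\|_{C^j([0,1]\times\{|z|\le j+2\})}\le\frac{\varepsilon2^{-j}}{1+\sigma_{n_{j-1}}},\qquad\sigma_{n_j}c_j\delta_j\ge1 .$$
Then $\ell=\sum_jc_j\ell_j$ is $C^\infty$, nonnegative and convex in $z$. Because $q_j\to0$, the first terms of the $\ell_j$ make $\ell$ positive, with positive definite Hessian, for $z\ne0$. So $y^*=0$ is the only optimal control, and $f=\sum_jc_jf_j$.

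Start from $y_0=p^0$. Lemma 2.1(i) gives $c_jf_j(y_{n_j})\le1/\sigma_{n_j}$, so $y_{n_j}$ satisfies $(*_j)$. By (14) and the choice of the weights,
$$\sigma_{n_j}f(p^j)\le\sum_{i>j}\varepsilon2^{-i}=\varepsilon2^{-j}.$$
Put $e_j=\|y_{n_j}-p^j\|$. Inequality (5) gives $e_0^2\le2\varepsilon$. Combined with Lemma 4.1(iv), it also gives
$$e_{j+1}^2\le\|y_{n_j}-p^{j+1}\|^2+\varepsilon2^{-j}\le e_j^2+2\varepsilon h_jq_j+h_j^2+\varepsilon2^{-j}. \tag{15}$$
Therefore $e_j^2\le(5+2\pi)\varepsilon<1/4$, and so $\|y_{n_j}\|\ge1/2$ for all $j$. Since $\|y_n-y^*\|=\|y_n\|$ is nonincreasing, the bound holds for every $n$.

In both (a) and (b), (SG1) forces the follower to use the constant strategy $y^*$. The assertions about the game then follow from Proposition 2.3. □

**Remark 4.1 (on the hypotheses of Theorem 3.1)** In (a), take $C=I$. All requirements of regularity hold except the lower curvature bound in ($\mathcal R1$), and the Hessian degenerates only at $z=0$. In (b), take $C(z,\hat z)=\hat z$. Then ($\mathcal R1$) and ($\mathcal R3$) hold. However, $N_d=\{0\}$ and $K(u,\hat u)=\kappa u-\hat u$, so ($\mathcal R2$) fails.

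## 5 Connections with Tikhonov regularization

In the method of Morgan and Patrone [15], the follower's $n$-th strategy maximizes $F(x,y)-\alpha_n\|y\|^2$, where $\alpha_n\downarrow0$, and the leader best responds to it. These strategies are asymptotically optimal, uniformly in $x$. By the classical theory of Tikhonov regularization, they converge in norm to the element of least norm of $M(x)$. The proofs of Propositions 2.1 and 2.2 therefore apply, and this method yields an SPNE for every $\Gamma\in\mathcal D$.

In finite dimension the two methods differ in which equilibrium they select [8, Section 4]. Theorem 4.1 shows that in differential games they can differ in whether they reach an equilibrium at all. In regular games both succeed, but costs to move can preserve the shape of the follower's initial control.

**Example 5.1** Let $T=1$, $\dot z=y-x$, $z(0)=0$ and $U=[-2,2]$. Let $X$ be the set of controls with values in $[0,1]$, and take
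$$F(x,y)=-\tfrac12z(1)^2,\qquad L(x,y)=-\|y-1\|^2-\|x\|^2 .$$
The game is regular, and $M(x)=\{y\in Y:\int y=\int x\}$ is infinite-dimensional. If $|\bar y_0|\le1$ and $\int\bar y_0=0$, the first-order conditions give
$$\varphi_n(x)=\bar y_0+\Big(1-\prod_{k<n}\frac1{1+\gamma_k}\Big)\int_0^1x .$$
Procedure $(\mathcal{CM})$ selects $\bar x\equiv1/2$ and $\bar\varphi(x)=\bar y_0+\int_0^1x$. The method of [15] selects the constant reply $\int_0^1x$.

## 6 Conclusion

The extension proposed in [8] holds for regular open-loop differential games, with no uniqueness assumption on the follower's optimal control. It fails for general convex games, even when the follower's problem is smooth or linear-quadratic, and no schedule of costs fixed independently of the game prevents the failure.

Two questions remain open. We do not know whether ($\mathcal R3$) can be removed from Theorem 3.1. Nor do we know whether the failure in Theorem 4.1(a) can occur with a one-dimensional state and bounded controls.

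## Appendix

**Main computations of Theorem 4.1(b).** Put $\kappa=\varepsilon/80$ and $\eta_j=10\kappa^2q_j^2$. For $(s,\nu)\in\Sigma_j$, let
$$a_{j,s}=(1-\eta_j)\,\nu/|\nu| .$$
By Lemma 4.1(ii)–(iii), for every $i\ge j$,
$$|\kappa\,\mathcal Ip^i(s)-a_{j,s}|^2\le9\kappa^2q_j^2+1-\eta_j=1-\kappa^2q_j^2 .$$
The functions $\mathcal Ip^i$ are equi-Lipschitz. So there is a neighborhood $O_{j,s}$ of $s$ in $[0,1]$, of radius at most $\varepsilon q_j^2/6$, such that
$$|\kappa\,\mathcal Ip^i(t)-a_{j,s}|\le1\qquad\text{for }t\in O_{j,s},\ i\ge j. \tag{16}$$

*The reference.* We choose sets $H_{j,s}\subset O_{j,s}$ and integers $n_j$ by induction on $j$, with $n_{-1}=0$. The sets are compact, nowhere dense, of positive measure, and pairwise disjoint over all $(j,s)$. This is possible because a finite union of such sets leaves an open interval free in every neighborhood. We require the total measure $m_j$ of the sets with index $j$ to satisfy
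$$m_j\le\frac{\varepsilon2^{-j}}{1+\sigma_{n_{j-1}}}.$$

A uniformly bounded sequence whose primitives tend to $0$ in $L^2$ is weakly null. Hence there is $\delta_j>0$ with the following property: if $|r|\le3$ and $\|\mathcal Ir\|^2\le\delta_j$, then the mean of $r$ over each $H_{j,s}$ has norm at most $\eta_j$. The number $\delta_j$ does not depend on sets chosen later. Take $n_j>n_{j-1}$ with $\sigma_{n_j}\delta_j\ge1$.

Let $a=a_{j,s}$ on $H_{j,s}$ and $a=0$ elsewhere, and put $R=\mathcal Ia$. The cost is then
$$f(y,\hat y)=\|\mathcal Ir\|^2,\qquad r=\kappa\,\mathcal Iy-a-\hat y,\qquad|r|\le3 .$$
It vanishes at $(0,-a)$.

*Small cost implies $(*_j)$.* Suppose that $f(y,\hat y)\le\delta_j$. Average the identity $\kappa\,\mathcal Iy=r+a+\hat y$ over $H_{j,s}$ and take the scalar product with $\nu/|\nu|$. The result is at least
$$-\eta_j+(1-\eta_j)-1=-2\eta_j .$$
So the mean of $\nu\cdot\mathcal Iy$ over $H_{j,s}$ is at least $-4\eta_j/\kappa=-\varepsilon q_j^2/2$. This function is $3$-Lipschitz, and $(*_j)$ follows.

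In particular, Lemma 4.1(v) shows that $(0,-a)$ is the only optimal control. Start the procedure from the constant control $(p^0,0)$. Lemma 2.1(i) gives $f(y_n,\hat y_n)\le1/\sigma_n$, so $y_{n_j}$ satisfies $(*_j)$.

*Comparison controls.* Let $\hat p^j(t)$ be the projection of $\kappa\,\mathcal Ip^j(t)-a(t)$ onto the unit disc. By (16), the residual $r$ of $(p^j,\hat p^j)$ vanishes outside the sets with index greater than $j$. On those sets $|r|\le1$. Therefore
$$\sigma_{n_j}f(p^j,\hat p^j)\le\sigma_{n_j}\sum_{i>j}m_i\le\varepsilon2^{-j}.$$
Moreover $\|\hat p^0\|^2\le\kappa^2+\sum_jm_j\le3\varepsilon$. For every admissible $\hat y$, Lemma 4.1(ii) gives
$$\|\hat y-\hat p^{j+1}\|^2-\|\hat y-\hat p^j\|^2\le4\|\hat p^{j+1}-\hat p^j\|\le8\kappa h_jq_j .$$

Let $e_j$ be the distance between $(y_{n_j},\hat y_{n_j})$ and $(p^j,\hat p^j)$. Arguing as for (15), we get $e_0^2\le5\varepsilon$ and
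$$e_{j+1}^2\le e_j^2+(2\varepsilon+8\kappa)h_jq_j+h_j^2+\varepsilon2^{-j}.$$
Thus $e_j^2\le(8+2.1\pi)\varepsilon<1/4$, and $\|y_{n_j}\|\ge1/2$ for every $j$. The distance from $(y_n,\hat y_n)$ to $(0,-a)$ is nonincreasing, so it is at least $1/2$ for every $n$. □
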